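# RESERVE: The Price of Clustering in Goal-Oriented Data Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented data discovery looks for $k$ augmentations of a table that maximize the utility of a downstream task. To avoid running the task on all $n$ candidates, the METAM system groups them into $m$ clusters whose members are interchangeable up to a factor $1+\epsilon$. For a utility with curvature $\alpha$ and submodularity ratio $\gamma$, its approximation guarantee is $\frac1\alpha(1-e^{-\alpha\gamma})-k\epsilon$, which is void once $k\epsilon\ge1$.

We prove an explicit guarantee $\rho(\alpha,\gamma,k\epsilon)/(1+\epsilon)^2$, with a number of queries linear in $m$ and independent of $n$. It is always positive and exceeds METAM's for all $k\ge4$ and $\epsilon>0$. We also prove matching lower bounds. For $\gamma<1$, the ratio $\rho$ is asymptotically optimal for every value of $k\epsilon$ if $\alpha=1$ or $\alpha+\gamma\le1$, and for all small and all large values otherwise. For submodular utilities under METAM's cluster property, the optimal ratio is $\min\{1-1/e,\,1/(1+k\epsilon)\}$.

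## I. Introduction

Each test of a candidate augmentation costs one run of the downstream task, so a discovery system can test only a small part of a repository. METAM, by Galhotra, Gong and Castro Fernandez [1], lets one candidate stand in for a cluster of similar ones. Its main theorem [1, Thm. 4] gives the ratio
$$B-k\epsilon,\qquad B=\tfrac1\alpha(1-e^{-\alpha\gamma}),$$
with $O(m(k+\log n))$ queries. This is $O(\log n)$ when $k$ and $m$ are constants, as they are in [1]. The term $B$ is the greedy ratio of Bian et al. [2], and $k\epsilon$ is the charge for clustering. We ask how much of this charge is necessary. Our answer is expressed through $\lambda=k\epsilon$ and
$$\rho(\alpha,\gamma,\lambda)=\gamma\int_0^1\max\Big\{1-\alpha,\ \ e^{-(\gamma+\lambda)t}+\frac{(1-\alpha)\gamma}{\gamma+\lambda}\big(1-e^{-(\gamma+\lambda)t}\big)\Big\}\,dt .$$

**A lower bound.** In the ranges listed in the abstract, no algorithm beats $\rho$, even with $\mathrm{poly}(m)\,n^{0.99}$ queries to arbitrary sets (Theorem 1).

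**An algorithm.** For all parameters, our algorithm RESERVE achieves $\rho/(1+\epsilon)^2$ with $O(2^kk(m+k))$ queries. A randomized variant needs $O(km)$ queries and loses a further factor $1-2/\sqrt k$ (Theorem 2).

**A jump at submodularity.** Under METAM's cluster property and with no bound on curvature, the optimal ratio as $k\to\infty$ is
$$\frac{\gamma}{\gamma+\lambda}\big(1-e^{-(\gamma+\lambda)}\big)\ \text{ if }\gamma<1,\qquad\quad \min\Big\{1-\frac1e,\ \frac1{1+\lambda}\Big\}\ \text{ if }\gamma=1$$
(Theorems 1–3). For $\lambda>0$ this is discontinuous at $\gamma=1$. Submodular utilities pay nothing for clustering until $k\epsilon=1/(e-1)$.

| $\alpha$ | $\gamma$ | $k\epsilon$ | Bound of [1] | Optimal ratio as $k\to\infty$ |
|---|---|---|---|---|
| 1 | 1 | 0.5 | 0.132 | 0.632 (Theorem 3) |
| 1 | 0.5 | 0.4 | void | 0.330 |
| 0.5 | 0.5 | 0.2 | 0.242 | 0.410 |
| 0.5 | 0.5 | 5 | void | 0.265 |

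**Outline.** Section II fixes the model and Section III explains the formula for $\rho$. Section IV describes the algorithms, Section V contains the proofs, and Section VI covers related work.

## II. Discovery over Clusters

### A. Problem Definition

Let $\mathcal P$ be a set of $n\ge k$ augmentations, and let $u(S)$ be the utility of the input table augmented with $S\subseteq\mathcal P$. As in the analysis of [1], $u$ is monotone and $u(\emptyset)=0$. A query returns one value $u(S)$. We write $S+a$ for $S\cup\{a\}$ and $u(X\mid S)$ for $u(S\cup X)-u(S)$.

**Definition 1 (Submodularity ratio and curvature).** The utility has parameters $\gamma\in(0,1]$ and $\alpha\in[0,1]$ if, for all disjoint $S,X$ and all $a\notin S$,
$$\sum_{a'\in X}u(a'\mid S)\ge\gamma\,u(X\mid S),\tag{W}$$
$$u(a\mid S)\ge(1-\alpha)\,u(a).\tag{C}$$

The set $\mathcal P$ comes partitioned into $m$ clusters. Each cluster is ordered with its center first, and $c(a)$ denotes the center of the cluster of $a$. For $a\notin S$, the *representative* $\pi_S(a)$ is the first member of that cluster outside $S$.

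**Definition 2 (Homogeneity).** The clusters are *homogeneous* if $u(S+a)$ and $u(S+\pi_S(a))$ are within a factor $1+\epsilon$ of each other whenever $a\notin S$. They are *strongly homogeneous* if the same holds for $u(S+a)$ and $u(S+c(a))$, for all $S$ and $a$.

**Problem.** An *$(\alpha,\gamma,\epsilon)$-instance* satisfies (W) and (C) and has homogeneous clusters. The task is to return at most $k$ augmentations whose utility approximates $\mathrm{OPT}=\max_{|S|\le k}u(S)$.

### B. Preliminaries and Problem Discussion

These hypotheses follow from those of [1]. Condition (C) is implied by generalized curvature $\alpha$ in the sense of [2]. Strong homogeneity is the cluster property of [1, Lemma 1], and it implies homogeneity. Indeed, either $\pi_S(a)=c(a)$, or $c(a)\in S$ and both values lie in $[u(S),(1+\epsilon)u(S)]$. The $\log n$ in METAM's query count pays for a test of this property. Like the approximation analysis in [1], ours assumes the property.

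Strong homogeneity nearly forces $\alpha=1$. If a cluster with $u(c)>0$ has a second member $a$, then
$$(1-\alpha)\,u(c)/(1+\epsilon)\le u(a\mid c)\le\epsilon\, u(c),$$
so $\alpha\ge1-\epsilon-\epsilon^2$. Thus $\alpha=1$ is the central case for the model of [1]. Plain homogeneity allows large clusters at every curvature.

## III. Querying Through Representatives

### A. The Baseline Analysis

The proof in [1] replaces the $k$ optimal augmentations by centers, one at a time. Each replacement is charged $\epsilon$ times the *final* utility. A greedy step, however, loses only $\epsilon$ times the *current* utility. Moreover, by (C), part of each gain is certified by a singleton value, so the error on that part does not grow with the current utility.

### B. Towards the Optimal Ratio

Put $b=(1-\alpha)\gamma$, $\mu=\gamma+\lambda$, and
$$p(t)=\gamma e^{-\mu t}+\gamma b\int_0^te^{-\mu s}\,ds,\qquad h(t)=\int_0^t\max\{b,p(s)\}\,ds .$$
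Then $\rho=h(1)$. Informally, $p(t)$ is the rate of gain that queries can certify after $tk$ selections, and $b$ is the rate that singleton values certify.

The function $p$ is positive and nonincreasing, with $p(0)=\gamma$ and $p'=\gamma b-\mu p$. Hence $h$ is concave and $h(t)\ge bt$. Let $T=\max\{t\in[0,1]:p(t)\ge b\}$. On $[0,T]$,
$$p=\gamma(1+bt)-\mu h,\qquad p'+\gamma(p-b)=-\lambda p,\qquad p(t)\le\gamma e^{-\lambda t}.\tag{1}$$

**Comparison with [1].** The integrand defining $\rho$ is at least $e^{-\lambda t}$ times its value at $\lambda=0$. That value is $\gamma(1-\alpha+\alpha e^{-\gamma t})\ge\gamma e^{-\alpha\gamma t}$. Both factors are nonincreasing, so Chebyshev's integral inequality gives
$$\rho(\alpha,\gamma,\lambda)\ge\frac{1-e^{-\lambda}}{\lambda}\,\rho(\alpha,\gamma,0)\ge\Big(1-\frac\lambda2\Big)B .$$
For $k\ge4$ and $0<\lambda<1$, it follows that $\rho/(1+\epsilon)^2\ge(1-\lambda/2)^2B>B-\lambda$. For $\lambda\ge1$ the bound of [1] is void, whereas $\rho\ge\max\{b,\gamma(1-e^{-\mu})/\mu\}>0$.

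## IV. The Discovery Algorithm

### A. RESERVE Algorithm Overview

Let $q=1/(1+\epsilon)$. After querying the $m$ centers, give each augmentation the *weight*
$$\ell(a)=q(1-\alpha)\,u(c(a)),$$
and extend $\ell$ additively to sets. Let $\tau$ be the $k$-th largest weight and $\mathcal H=\{a:\ell(a)>\tau\}$. The set $\mathcal H$ is a union of clusters, and $|\mathcal H|<k$.

A *schedule* $(r,N)$, where $1\le r\le k$ and $0\le N\le r$, defines $J=\min\{N,\lceil rT\rceil\}$ and, for $0\le i\le J$,
$$\omega_i=\big(q(1-\gamma/r)\big)^{J-i},\qquad v_i=\frac{q\gamma}r\sum_{j=i+1}^J\omega_j,\qquad z_i=(1-1/r)^{J-i}.$$
Here $0^0=1$. To *pad* a set is to add the heaviest remaining augmentations until it has size $k$.

**Algorithm 1 (RESERVE).** For every $A\subseteq\mathcal H$, run the following steps. Return the best set found.

1. Let $r=k-|A|$, take the schedule $(r,r)$, and set $S=\emptyset$.
2. For $i=0,\dots,J-1$:
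   - *Release.* While some $a\in A\setminus S$ has $q\omega_{i+1}u(a\mid S)>z_{i+1}\ell(a)$, add it to $S$.
   - *Select.* Each cluster offers its first member outside $S\cup A$, if it has one. Add the offer $a$ that maximizes $\omega_{i+1}u(S+a)+v_{i+1}\ell(a)$.
3. Pad $S\cup A$.

The set $A$ is a guess of the heavy members of an optimal solution. They are held in reserve because adding them early raises the current utility, and with it the error of later steps. For $\alpha=1$ all weights vanish, and RESERVE is greedy on the representatives.

### B. A Faster Variant and Generalizations

Random selection removes the need to guess $A$. Let $\tilde u_S(a)=u(\pi_S(a)\mid S)$ for $a\notin S$, and $\tilde u_S(a)=\ell(a)$ for $a\in S$. For a given $S$, all these values together cost $O(m)$ queries.

**Algorithm 2.**

1. Let $k_0=\lceil\sqrt k/2\rceil$ and $N=k-k_0$. Take the schedule $(k,N)$, and set $S=\emptyset$.
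2. For $i=0,\dots,N-1$:
   - Score each $a\in\mathcal P$ by $\omega_{i+1}\tilde u_S(a)+v_{i+1}\ell(a)$ if $i<J$, and by $\ell(a)$ otherwise.
   - Draw $a$ uniformly from the $k$ augmentations of highest score. If $a\notin S$, add $\pi_S(a)$ to $S$.
3. Pad $S$.

**Unknown parameters.** Conditions (W) and (C) remain true when $\gamma$ is lowered or $\alpha$ is raised, and $\rho$ is Lipschitz in both with an absolute constant. Trying a grid of mesh $\delta$ therefore costs a factor $O(\delta^{-2})$ in queries and $O(\delta)$ in the ratio.

## V. Performance Guarantees

We first show that $\rho$ cannot be beaten, and then that the algorithms reach it. Each theorem is derived from lemmas proved after it.

### A. Hardness

**Theorem 1.** Let $0<\alpha\le1$, $0<\gamma<1$ and $\lambda>0$. Suppose one of the following holds:

- (i) $\alpha=1$;
- (ii) $\alpha+\gamma\le1$;
- (iii) $\lambda\le\ln(1/\gamma)$;
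- (iv) $\lambda$ exceeds a constant $\lambda_0(\alpha,\gamma)$.

Fix $\delta>0$, an integer $C\ge1$ and a function $\phi$. Let $k$ be sufficiently large and $\epsilon=e^{\lambda/k}-1$, so that $k\epsilon\to\lambda$. Then every randomized algorithm making at most $\phi(k)\,m^Cn^{1-1/C}$ queries has expected utility at most $(\rho(\alpha,\gamma,\lambda)+\delta)\mathrm{OPT}$ on some $(\alpha,\gamma,\epsilon)$-instance. In case (i) the instance is strongly homogeneous.

*Proof.* Put $\kappa=1/\gamma$ and $E=\lambda bT^2/2$. We use the four cases only through the inequality
$$E\max\{1,\ \gamma\lambda T/\ln\kappa\}\le(\kappa-1)b.\tag{2}$$
In case (i) both sides vanish. If $\alpha<1$, then (1) and $p(T)\ge b$ give $\lambda T\le\ln\frac1{1-\alpha}$. So $\lambda T^2\to0$ as $\lambda\to\infty$ while $\lambda T$ stays bounded, which settles (iv). In cases (ii) and (iii) we have $\lambda T\le\ln\kappa\le\kappa-1$, which also gives (2).

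Choose $\eta$ small in terms of $\delta$, and then $\nu$ small in terms of $\eta$. Let $D=C(C+1)$. In this subsection, constants in $O(\cdot)$ depend only on $\alpha,\gamma,\lambda$. The notation $o(\cdot)$ refers to $k\to\infty$ with $\eta,\nu,D$ fixed, uniformly in $m$ and $n$.

*A continuous utility.* For $y\ge0$, $w,x\in[0,1)$ and $t\in[0,T]$, define
$$F^t(y,w,x)=1+by-\kappa\lambda h(t)(1-x)-\kappa(1-w)\big[b+(p(t)-b)e^{\gamma(t-y)}\big],$$
$$F=\min_{t\in[0,T]}F^t,\qquad K(y,w)=F(y,w,0),\qquad H=e^{\lambda x}K .$$
The function $F$ may grow too quickly in $x$ for homogeneity, so we take a smooth minimum of $F$ and $H$:
$$G=H-\psi(H-F),\qquad \psi(r)=\int_0^{\max\{r,0\}}\min\{1,s/\nu\}\,ds .$$
We use $G$ on $\Omega=\{(y,w,x):y\ge0,\ 0\le w,x\le1-\nu,\ x\le w+\nu\}$.

*The instance.* Take $m$ clusters of equal size, with $n=m^D$. Choose $\lfloor(1-\nu)k\rfloor$ *special* clusters uniformly at random. Let $O$ consist of one uniformly random member of each. If $S$ meets $\chi(S)$ clusters, of which $j(S)$ are special, define the point $P(S)=(y,w,x)$ by
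$$w=\frac{(j(S)-D)_+}k,\qquad y=\frac{\chi(S)}k-w,\qquad x=\frac{|S\cap O|}k .$$
For large $k$ it lies in $\Omega$, and each coordinate is nondecreasing in $S$. Set
$$g(S)=G(P(S))-b(y+w),\qquad u(S)=\Big(b+\frac\eta\alpha\Big)\frac{|S|}k+\min\Big\{1,\ g(S)+\eta\frac{|S|}k\Big\}.$$
If $\alpha=1$, add $2\eta/\lambda$ to $u(S)$ for every nonempty $S$. By Lemma 3, $g\ge0$ and this is an instance of the required kind.

*The gap.* As $k\to\infty$, $P(O)$ tends to $(0,1-\nu,1-\nu)$. Since $G\ge\min\{F,H\}$, Lemma 1(d) gives
$$u(O)\ge\min\{1,G(P(O))\}\ge1-O(\nu)-o(1).$$
Let $u_0$ be defined like $u$, but with no special clusters. For $|S|\le k$, Lemma 1(b) and $h'\ge b$ give
$$u_0(S)\le h(y)+b(1-y)+O(\eta)\le\rho+O(\eta).$$

*Indistinguishability.* If $|S|\ge k/\eta$, then $u(S)=u_0(S)$. For a fixed smaller set, the two differ only if $j(S)>D$ or $S\cap O\ne\emptyset$. This has probability at most
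$$\Big(\frac{k^2}{\eta m}\Big)^{D+1}+\frac{k^2}{\eta n}.$$
Fix the algorithm's random bits and run it on $u_0$. Its budget is $\phi(k)m^{D-1}$ queries. By a union bound, $u$ and $u_0$ agree on all its queries and on its output with probability tending to 1 as $m\to\infty$. In that event the run on $u$ is identical, and its ratio is at most $\rho+\delta/2$. Averaging over the random bits and the instance proves the theorem. ∎

**Lemma 1.**

- (a) $F$ is $C^1$ and concave along nonnegative directions, with $F_y,F_w\ge b$ and $F_x\ge0$.
- (b) $K(y,0)=h(y)$ for $y\le1$. For all $y$, $K_y(y,0)=\gamma K_w(y,0)\le\gamma$.
- (c) $F_x(y,w,0)\le\kappa\lambda K(y,w)+E\cdot\mathbf 1[0<w<\gamma T]$.
- (d) $F(0,1-\nu,1-\nu)=1-\nu$ and $K(0,1-\nu)\ge e^{-\lambda}-\nu$.

*Proof.* By (1),
$$\partial_tF^t=\kappa\lambda p(t)\big[(1-w)e^{\gamma(t-y)}-(1-x)\big].$$
So the minimizer $t$ is unique. It is the point of $[0,T]$ nearest to $y+\kappa\ln\frac{1-x}{1-w}$. By the envelope theorem, $F$ is $C^1$ and $\nabla F=\nabla F^t$ at this $t$, where
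$$\nabla F^t=\Big(b+(1-w)(p(t)-b)e^{\gamma(t-y)},\ \ \kappa\big[b+(p(t)-b)e^{\gamma(t-y)}\big],\ \ \kappa\lambda h(t)\Big).$$

(a) The bounds can be read from this gradient. For fixed $t$, all second partial derivatives of $F^t$ are nonpositive. So each $F^t$, and hence their minimum, is concave along nonnegative directions.

(b) At $w=x=0$ the minimizer is $t=\min\{y,T\}$. The first identity in (1) reads
$$1+bt-\kappa\lambda h(t)-\kappa p(t)=h(t).\tag{3}$$
This gives $K(y,0)=h(y)$ for $y\le T$. If $T<y\le1$, then $p(T)=b$, and $K(y,0)=h(T)+b(y-T)=h(y)$. The claim on derivatives follows from the gradient.

(c) At $x=0$ the minimizer satisfies $(1-w)e^{\gamma(t-y)}\le1$. With $\zeta=(t-y)_+\le T$, identity (3) then gives
$$K\ge h(t)-b(\zeta-\kappa w).$$
Since $w\ge1-e^{-\gamma\zeta}\ge\gamma\zeta-\gamma^2\zeta^2/2$, we have $\zeta-\kappa w\le\gamma T^2/2$. Also $\zeta-\kappa w\le0$ if $w=0$ or $w\ge\gamma T$. Now use $F_x=\kappa\lambda h(t)$.

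(d) At the first point the minimizer is $t=0$. For the second, (1) gives $\kappa\lambda h(t)\le1-e^{-\lambda}$. It also shows that $b+(p(t)-b)e^{\gamma t}$ decreases from the value $\gamma$. ∎

The next lemma is the core of the lower bound. Although $H$ is convex in $x$, the function $G$ satisfies a differential form of (W).

**Lemma 2.**

(a) $G(0,0,0)=0$, $G_y,G_w\ge b$, and $0\le G_x\le\lambda G$. At $x=0$, $G=K$ and $\nabla G=(K_y,K_w,\lambda K)$.

For the remaining parts, let $P=(y,w,x)\le P'=(y',w',x')$ be points of $\Omega$. Let $\Delta=P'-P$ and $s\ge\max\{\Delta x,\ \Delta y+\Delta w\}$, and put $s_0=s-\Delta y-\Delta w$.

(b) $G(P')-G(P)\le\kappa\nabla G(P)\cdot\Delta+(\kappa-1)bs_0+O(\nu)s$.

(c) If $w=0$, $x\le D/k$, $y\le1/\eta$ and $s\ge1/k$, then
$$G(P')-G(P)\le\kappa\big[G_y(P)(\Delta y+\Delta w)+G_x(P)\Delta x\big]+\big(O(\sqrt\nu)+o(1)\big)s .$$

*Proof.* Let $\theta=\psi'(H-F)\in[0,1]$. We have $r_+-\nu\le\psi(r)\le r\psi'(r)$, so
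$$\nabla G=\theta\nabla F+(1-\theta)\nabla H,\qquad \theta F+(1-\theta)H\le G\le\min\{F+\nu,\ H\}.\tag{4}$$

(a) All claims except $G_x\le\lambda G$ follow directly from (4) and Lemma 1. If $\theta>0$, then $F<H$, which forces $x>0$ and $K>0$. Concavity of $\ln F$ in $x$ then gives $F_x/F\le\ln(F/K)/x<\lambda$. Since $H_x=\lambda H$, the claim follows from (4).

(b) Evaluate $K$ and its derivatives at $(y,w)$, and put
$$\sigma=\lambda\Delta x,\qquad d=K_y\Delta y+K_w\Delta w,\qquad Q=K+\kappa d+\kappa\sigma K .$$
Lemma 1(a) gives $K(y',w')\le K+d$ and $d\ge b(\Delta y+\Delta w)$. We also have
$$F(P')\le F(P)+\kappa\nabla F(P)\cdot\Delta,\qquad e^{\lambda x}Q=H(P)+\kappa\nabla H(P)\cdot\Delta.\tag{5}$$

*Case $\sigma\le\ln\kappa$.* Here $e^\sigma\le\kappa$ and $e^\sigma\le1+\kappa\sigma$. Therefore $H(P')\le e^{\lambda x}e^\sigma(K+d)\le e^{\lambda x}Q$. Now $G$ is a concave function of the pair $(F,H)$, with gradient $(\theta,1-\theta)$. So (5) gives $G(P')-G(P)\le\kappa\nabla G(P)\cdot\Delta$.

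*Case $\sigma>\ln\kappa$.* By Lemma 1(a) and (c),
$$\begin{aligned}F(P')&\le F(y',w',\Delta x)+xF_x(y',w',0)\\&\le K+d+\kappa\sigma K+\lambda x\,\kappa(K+d)+E\big(\Delta x+x\,\mathbf 1[w'<\gamma T]\big).\end{aligned}$$
If $w'<\gamma T$, then $\Delta x+x=x'\le\gamma T+\nu\le\Delta x\cdot\gamma\lambda T/\ln\kappa+\nu$. In either event, (2) bounds the last term of the display by
$$(\kappa-1)b\,\Delta x+E\nu\le(\kappa-1)(d+bs_0)+E\nu .$$
Further, $1+\kappa\sigma\ge1+\kappa\ln\kappa\ge\kappa$, so $\kappa(K+d)\le Q$. Consequently
$$F(P')\le(1+\lambda x)Q+(\kappa-1)bs_0+E\nu\le e^{\lambda x}Q+(\kappa-1)bs_0+E\nu .$$
Average this with the inequality in (5), using weights $1-\theta$ and $\theta$ taken at $P$. By (4),
$$G(P')\le G(P)+\kappa\nabla G(P)\cdot\Delta+(\kappa-1)bs_0+(E+1)\nu .$$
The last term is $O(\nu)s$ because $s>(\ln\kappa)/\lambda$.

(c) By Lemma 1(b), $d\le\kappa K_y(\Delta y+\Delta w)\le s$. By (a) and uniform continuity, $G_y(P)=K_y+o(1)$ and $G_x(P)=\lambda K+o(1)$. It therefore suffices to show
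$$G(P')-G(P)\le d+\kappa\sigma K+\big(O(\sqrt\nu)+o(1)\big)s .$$

Suppose $\Delta x\le\sqrt\nu$, so that $\sigma\le\ln\kappa$. The difference $H-F$ is Lipschitz on the range in question and vanishes at $x=0$, and $\psi(r)\le r^2/(2\nu)$. Hence $G(P)=H(P)-o(1/k)$. Also $G(P')\le H(P')\le e^{\lambda x}(1+\kappa\sigma)(K+d)$. Subtracting gives the claim, since $\kappa\sigma d\le\kappa\lambda\sqrt\nu\,s$ and $e^{\lambda x}=1+o(1)$.

Suppose $\Delta x>\sqrt\nu$. Lemma 1(a) and (c), applied at $(y,0,0)$, give
$$G(P')\le F(P')+\nu\le K+d+\kappa\lambda K(x+\Delta x)+\nu .$$
The claim follows from $G(P)\ge K$, $x=o(s)$ and $\nu\le\sqrt\nu\,s$. ∎

**Lemma 3.** For large $k$, we have $g\ge0$, and $u$ is an $(\alpha,\gamma,\epsilon)$-instance. If $\alpha=1$, it is strongly homogeneous.

*Proof.* By Lemma 2(a), $g$ and $u$ are monotone and vanish at $\emptyset$.

*Condition (C).* Assume $\alpha<1$, since otherwise (C) is just monotonicity. Every marginal gain is at least $(b+\eta/\alpha)/k$. At the origin $G_y\le\gamma$ and $G_x=0$, so $u(a)\le(\gamma+\eta+\eta/\alpha+o(1))/k$. Condition (C) follows from
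$$(1-\alpha)(\gamma+\eta+\eta/\alpha)=b+\eta/\alpha-\alpha\eta .$$

*Homogeneity.* Let $a,a'$ lie in one cluster. Then $P(S+a)$ and $P(S+a')$ differ only in $x$, and by at most $1/k$. Since $0\le G_x\le\lambda G$, the two values of $G$ are within a factor $e^{\lambda/k}=1+\epsilon$.

If $a,a'\notin S$, both utilities have the form $\min\{c_1,G+c_2\}$ with the same $c_1,c_2\ge0$. This proves homogeneity. If $\alpha=1$, then on nonempty sets
$$u(S)=\min\big\{1+\eta(|S|/k+2/\lambda),\ \ G(P(S))+2\eta(|S|/k+1/\lambda)\big\}.$$
Changing $|S|$ by one changes each parenthesis by a factor at most $1+\lambda/k$. So the comparison also holds when $a$ or $a'$ belongs to $S$.

*Condition (W).* We first verify (W) for $f(S)=g(S)+(b+\eta)|S|/k$ at sets with $|S|<k/\eta$. Let $X\ne\emptyset$ be disjoint from $S$. In Lemma 2 take $P=P(S)$, $P'=P(S\cup X)$ and $s=|X|/k$. Then
$$f(X\mid S)=G(P')-G(P)+bs_0+\eta s .$$

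Suppose $j(S)\ge D$, and put $\Lambda=\nabla G(P)\cdot\Delta+bs_0$. The displacements $\Delta_a=P(S+a)-P(S)$ satisfy $\sum_{a\in X}\Delta_a\ge\Delta$ in every coordinate. By uniform continuity of $\nabla G$ on compact sets,
$$g(a\mid S)=(G_y-b,\ G_w-b,\ G_x)\cdot\Delta_a+o(1/k),$$
and the coefficient vector is nonnegative. Together with Lemma 2(b), this yields
$$\sum_{a\in X}f(a\mid S)\ge\Lambda+(\eta-o(1))s,\qquad f(X\mid S)\le\kappa\Lambda+\big(\eta+O(\sqrt\nu)+o(1)\big)s.\tag{6}$$

Suppose $j(S)<D$. Now a single element from any new cluster, special or not, raises $y$ by $1/k$. Using Lemma 2(c), we obtain (6) with $\Lambda=G_y(\Delta y+\Delta w)+G_x\Delta x+bs_0$.

Since $\kappa>1$, (6) implies (W) for $f$ when $\nu$ is small and $k$ is large.

We pass to $u$ by considering the cap at 1.

- If $S$ has reached the cap, then $u$ is additive above $S$. This covers all $|S|\ge k/\eta$.
- If $S$ has not reached it but $S+a$ has for some $a\in X$, then $a$ alone gains as much in the capped term as $X$ does.
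- Otherwise, the single-element gains equal those of $f+\frac\eta{\alpha k}|\cdot|$, and the gain of $X$ is no larger.

So (W) holds in each case. The constant added for $\alpha=1$ is a monotone submodular function, and adding it preserves (W). ∎

### B. Quality Guarantees

**Theorem 2.** Consider any $(\alpha,\gamma,\epsilon)$-instance, and let $\rho=\rho(\alpha,\gamma,k\epsilon)$.

- (a) RESERVE makes $O(2^kk(m+k))$ queries and achieves utility at least $\rho\,\mathrm{OPT}/(1+\epsilon)^2$. For $\alpha=1$, it makes $O(km)$ queries and achieves $\rho\,\mathrm{OPT}/(1+\epsilon)$.
- (b) Algorithm 2 makes $O(km)$ queries and achieves expected utility at least $(1-2/\sqrt k)\,\rho\,\mathrm{OPT}/(1+\epsilon)^2$.

**Notation.** Scale so that $\mathrm{OPT}=1$, and let $O$ now denote an optimal set of size $k$. For a schedule $(r,N)$, let
$$\beta=\frac1r\Big(N-J+\sum_{i=1}^Jv_i\Big).$$
Homogeneity at $\emptyset$, (C) and (W) give
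$$u(a\mid S)\ge\ell(a)\ \text{ for }a\notin S,\qquad \ell(O)\ge q^2(1-\alpha)\sum_{o\in O}u(o)\ge q^2b.\tag{7}$$

*Proof of Theorem 2.* By (7) and Lemma 4,
$$v_0+\beta\ell(O)\ge q(v_0+qb\beta)\ge q^2h(N/r).$$
If $\alpha=1$, then $b=0$, and Lemma 4 gives $v_0\ge qh(N/r)$ directly.

The ratios in (a) now follow from Lemma 5, where $N=r$. For each $A$, the selections cost at most $km$ queries. The release condition is tested at most $J+|A|\le k$ times, at a cost of at most $k$ queries each.

For (b), apply Lemma 6. Concavity gives $h(N/k)\ge(1-k_0/k)\rho$, and $\sqrt k/2\le k_0\le\sqrt k$. ∎

Two facts are used repeatedly. First, for $i<J$ and all reals $U,L$, the definition of a schedule gives
$$q\omega_{i+1}\Big(U+\frac\gamma r(1+L-U)\Big)+v_{i+1}L=\omega_iU+v_iL+(v_i-v_{i+1}).\tag{8}$$
Second, let $\hat u_S(o)=u(o\mid S)$ for $o\notin S$, and $\hat u_S(o)=\ell(o)$ for $o\in S$. By (7), $u(S\cup O)\ge1+\ell(S\setminus O)$. So for every $A\subseteq O$, (W) and $\gamma\le1$ give
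$$\sum_{o\in O\setminus A}\hat u_S(o)+\sum_{a\in A\setminus S}u(a\mid S)\ge\gamma\big(1+\ell(S\setminus A)-u(S)\big).\tag{9}$$

**Lemma 4.** Every schedule satisfies $v_0+qb\beta\ge qh(N/r)$ and $\beta\le z_0$.

*Proof.* Let $i<J$, so that $t=i/r<T$. Put $Y=(1-\gamma/r)h(t)+\gamma bt/r$, and note that $0\le Y\le h(t)$. Concavity of $h$, (1) and $\lambda/r\ge\epsilon$ give
$$h(t+1/r)\le h(t)+\frac{p(t)}r=Y+\frac\gamma r-\frac\lambda rh(t)\le qY+\frac\gamma r .$$
With $U_i=qh(i/r)$ and $L_i=qbi/r$, this says $U_{i+1}\le q\big(U_i+\frac\gamma r(1+L_i-U_i)\big)$. By (8), the quantity $\omega_iU_i+v_iL_i$ grows by at most $v_i-v_{i+1}+v_{i+1}qb/r$ in step $i$. Summing,
$$qh(J/r)\le v_0+\frac{qb}r\sum_{i=1}^Jv_i .$$
Either $N=J$ or $J/r\ge T$. In both cases $h(N/r)=h(J/r)+b(N-J)/r$, which proves the first claim.

For the second, $v_i\le1-(1-\gamma/r)^{J-i}\le1-z_i$ and $z_i/r=z_i-z_{i-1}$. Hence $\beta\le1-\frac1r\sum_{i=1}^Jz_i=z_0$. ∎

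**Lemma 5.** The run of RESERVE with $A=O\cap\mathcal H$ achieves utility at least $v_0+\beta\ell(O)$.

*Proof.* Let $R=O\setminus A$. It has $r$ members, each of weight at most $\tau$. For the current $S$, write
$$U=u(S),\quad L=\ell(S\setminus A),\quad Z=\ell(A\setminus S),\qquad\Phi_i=\omega_iU+v_iL+z_iZ .$$
Releasing $a$ in step $i$ changes $\Phi_i$ by
$$(1-\gamma/r)\,q\omega_{i+1}u(a\mid S)-(1-1/r)\,z_{i+1}\ell(a)\ge0 .$$
When the releases stop,
$$q\omega_{i+1}\sum_{a\in A\setminus S}u(a\mid S)\le z_{i+1}Z.\tag{10}$$

For each $o\in R$, some offer $a$ satisfies $u(S+a)\ge q(U+\hat u_S(o))$ and $\ell(a)\ge\ell(o)$. If $o\notin S$, take $a=\pi_S(o)$. It is offered because the cluster of $o$ is disjoint from $\mathcal H$. If $o\in S$, take a heaviest offer. Its weight is at least $\tau$ because $|S\cup A|<k$, and (7) applies.

The selected offer scores at least the average of these $r$ offers. By (9), (10) and (8),
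$$\begin{aligned}\Phi_{i+1}&\ge q\omega_{i+1}\Big(U+\frac\gamma r(1+L-U)\Big)-\frac{z_{i+1}Z}r+v_{i+1}\Big(L+\frac{\ell(R)}r\Big)+z_{i+1}Z\\&=\Phi_i+(v_i-v_{i+1})+v_{i+1}\frac{\ell(R)}r .\end{aligned}$$
Initially $\Phi_0=z_0\ell(A)$. At the end, $\Phi_J=U+Z\le u(S\cup A)$. Padding adds $r-J$ augmentations, each of weight at least $\tau\ge\ell(R)/r$. The final utility is therefore at least $v_0+z_0\ell(A)+\beta\ell(R)$, and $z_0\ge\beta$ by Lemma 4. ∎

**Lemma 6.** Algorithm 2 achieves expected utility at least $\big(1-\frac1{4k_0}\big)\big(v_0+\beta\ell(O)\big)$.

*Proof.* Let $U$ and $L$ be the running sums of $\tilde u_S(a)$ and $\ell(a)$ over the draws, including draws that add nothing. Then
$$U=u(S)+L-\ell(S),\qquad U\ge u(S),\qquad U\ge L .$$
Homogeneity and $U\ge u(S)$ give $U+\tilde u_S(o)\ge q(U+\hat u_S(o))$ for every $o\in O$.

The expected score of a draw is at least the average score on $O$. Apply (9) with $A=\emptyset$, and then (8). In step $i<J$, the quantity $\omega_iU+v_iL$ grows in expectation by at least $v_i-v_{i+1}+v_{i+1}\ell(O)/k$. In each later step, $U$ grows in expectation by at least $\ell(O)/k$. So after the last draw,
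$$\mathbb E\,U\ge v_0+\beta\ell(O).$$

It remains to show that padding recovers the weight credited to draws that added nothing. Let $S'$ be the padded set. Fix a level $\xi\ge0$ and let $W=\{a:\ell(a)>\xi\}$, a union of clusters. Let $X$ count the draws in $W$. Let $M$ be the sum, over the steps, of the conditional probability of drawing from $W$.

Then $M\le|W|$ and $\mathbb E M=\mathbb E X$. Orthogonality of martingale increments gives $\mathbb E(M-X)^2\le\mathbb E X$. Since $|S\setminus W|\le N-X$,
$$|S'\cap W|=\min\{|W|,\ k-|S\setminus W|\}\ge\min\{M,\ k_0+X\}\ge M-\frac{(M-X)^2}{4k_0}.$$
Taking expectations and integrating over $\xi$ gives $\mathbb E\,\ell(S')\ge(1-\frac1{4k_0})\mathbb E L$. By (7), $u(S')\ge U-L+\ell(S')$. The lemma follows because $L\le U$. ∎

**Submodular utilities.** Theorem 1 assumes $\gamma<1$. The next theorem shows that its case (i) fails at $\gamma=1$.

**Theorem 3.** If $u$ is submodular and the clusters are strongly homogeneous, greedy on the representatives uses $O(km)$ queries and has ratio at least
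$$\min\Big\{\frac{1-(1-1/k)^k}{1+\epsilon},\ \ \frac1{1+k\epsilon}\Big\}.$$
For fixed $\lambda,\delta>0$, no randomized algorithm with $\mathrm{poly}(k,m,\log n)$ queries achieves ratio $\min\{1-1/e,\,1/(1+\lambda)\}+\delta$ on all such instances with $k\epsilon=\lambda$.

*Proof.* Let $V$ be the best utility of at most $k$ centers, and $V_1$ that of a single center. Then $V/k\le V_1\le V$. Submodularity and strong homogeneity give
$$\mathrm{OPT}\le u(c(O))+\sum_{o\in O}u(o\mid c(o))\le V+k\epsilon V_1 .$$
The first greedy step gains $V_1$. Every unchosen center is a representative, so each later step closes at least a $1/k$ fraction of the gap to $V$. The ratio is thus at least
$$\frac{V-(1-1/k)^{k-1}(V-V_1)}{V+k\epsilon V_1}.$$
This is linear-fractional in $V_1$, so its minimum is at $V_1=V/k$ or $V_1=V$. These endpoints give the two stated terms.

For the lower bound, singleton clusters give ordinary monotone submodular maximization under a cardinality constraint. There, polynomially many queries cannot achieve $1-1/e+\delta$, even with randomization [3], [4].

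For the other term, take one cluster, a uniformly random $k$-set $O$ and a small $\eta>0$. For nonempty $S$, let
$$u(S)=\min\{1+\lambda,\ \ 1+\epsilon|S\cap O|+\eta\epsilon|S\setminus O|\}.$$
This function is monotone and submodular. It is strongly homogeneous, because nonempty sets have value at least 1 and marginal gains at most $\epsilon$. It equals $\min\{1+\lambda,1+\eta\epsilon|S|\}$ unless $|S|<k/\eta$ and $S$ meets $O$. For a fixed $S$, that event has probability at most $k^2/(\eta n)$. As $n\to\infty$, the union bound used in Theorem 1 shows that the output has utility at most $1+\eta\lambda$ with probability tending to 1, while $\mathrm{OPT}=1+\lambda$. ∎

## VI. Related Work

**Goal-Oriented Discovery.** The problem, the use of clusters and the cluster property come from [1]. The query lower bound in that paper concerns unrestricted utilities and does not address the term $k\epsilon$.

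**Curvature and Submodularity Ratio.** Das and Kempe [5] proved the greedy ratio $1-e^{-\gamma}$, and Harshaw et al. [6] showed it to be optimal. Bian et al. [2] added curvature. For submodular functions, Sviridenko, Vondrák and Ward [7] obtained the optimal ratio $1-\alpha/e$. The two optimal ratios are $\rho(1,\gamma,0)$ and $\rho(\alpha,1,0)$. Recent work [8] extends [2] to batches and sharpens it using additional parameters. These results assume that every candidate can be queried.

**Noisy Oracles.** The closest positive results are those of Horel and Singer [9] and Qian et al. [10], who analyze greedy under multiplicative error. For $\alpha=1$, the proof of Theorem 2 reduces to their type of recursion. Our contribution in that case is the matching lower bound and the different answer for submodular utilities. Horel and Singer also show that bounded curvature permits an error loss independent of $k$, which corresponds to our floor $b$.

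**Techniques.** Splitting off a linear part comes from [7], and time-varying coefficients come from Feldman [11] and from [6]. Drawing from the top $k$ is due to Buchbinder et al. [12], and was combined with such coefficients in [13]. Hiding an optimal set behind small intersections follows [3] and [6].

## VII. Conclusions

We determined the price of clustering under METAM's cluster property, with unrestricted curvature, for every submodularity ratio and every value of $k\epsilon$. Under a weaker cluster property that is compatible with bounded curvature, we gave algorithms that reach $\rho$ asymptotically for all parameters, and we proved $\rho$ optimal in the ranges of Theorem 1.

Two questions remain for $\alpha<1$. Our lower bound does not cover $\gamma=1$, nor a bounded interval of values of $k\epsilon$ when $\alpha+\gamma>1$. Its instances also satisfy (C) but need not have generalized curvature $\alpha$, so that smaller class may admit a better ratio.
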